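\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\rf}{\mathrm{ref}}

\title{Best possible accuracy of sampled-data sliding-mode control\\ for every relative degree, up to a universal factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best possible worst-case output accuracy is determined, up to a factor independent of $n$, for a chain of $n$ integrators with a matched disturbance. The full state is sampled without noise or delay, the input is unrestricted and held for the sampling time $T$, and all deterministic causal controllers that keep the sampled state bounded are allowed. For disturbances with slope at most $\Delta$, the optimum is of order $\Delta(eT/\pi)^{n+1}/\ln(n+1)$. For disturbances with amplitude at most $\Delta$, it is of order $\Delta T^n(e/\pi)^{n+1}$. As $n\to\infty$, the remaining factor lies between $1$ and $4$. Controllers that become linear after a finite transient, as proper implicit discretizations of orders one and two do, lose a factor of order $\sqrt n$, and this order is sharp. The upper bound is attained by a piecewise linear law derived from vector balancing. With this law, every robustly stabilizing homogeneous sliding-mode controller, static or with one integral state, receives a digital implementation that has the same accuracy and approaches the continuous closed loop as $T\downarrow0$.
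\end{abstract}

\section{Introduction}
\label{sec:intro}
In continuous time, a higher-order sliding-mode controller holds the output of a disturbed integrator chain exactly at zero. Sampling leaves a residual error. For relative degree $n$ and sampling time $T$, this error is $O(T^n)$ for discontinuous homogeneous controllers under bounded disturbances, and $O(T^{n+1})$ for continuous ones with an integral state under Lipschitz disturbances (Levant, 1993, 2005). These orders are a main reason for using higher-order sliding modes. Homogeneity, however, does not say what accuracy can be reached at a given sampling time, or what kind of controller reaches it.

Work on implicit discretization, begun by Acary and Brogliato (2010), has made this question quantitative. For $n=1$ and the slope bound $\Delta$, Seeber and Andritsch (2025) showed that the best possible error is $\Delta T^2$, and attained it with a proper implicit super-twisting controller. For $n=2$, Zapf, Andritsch, Fridman and Horn (2026) proved the lower bound $7\Delta T^3/24$. They attained $7\Delta T^3/8$ by discretizing the PID-like controller of P\'erez-Ventura et al.\ (2021), for two gain families certified by computer. Both implementations end in a linear deadbeat law. Discretizations with little or no chattering are available for arbitrary order (Hanan et al., 2021; Polyakov et al., 2023; Andritsch et al., 2024), and the accuracy limits of differentiators have been characterized for every order (Seeber and Haimovich, 2026). For controllers with $n\ge3$, the accuracy limit appears not to have been determined.

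Two obstacles arise at this point. First, from $n=3$ on, the sampled plant has zeros outside the unit circle (\AA str\"om et al., 1984), which a lower bound based on one sampling interval cannot detect. Second, the peak-to-peak optimal control of sampled-data systems (Bamieh et al., 1993; Kim and Hagiwara, 2016) optimizes numerically over linear controllers for one given plant. Nonlinear controllers bring no advantage if they admit a linearization (Dahleh and Shamma, 1992), but in general they can do better (Stoorvogel, 1995), and sliding-mode controllers are nonsmooth.

This paper determines the accuracy limit for every $n$, up to a universal factor, for exact samples of the full state and an unrestricted, undelayed input. For Lipschitz disturbances, the limit is
\[
 \frac{\Delta\,(eT/\pi)^{n+1}}{\ln(n+1)} .
\]
The exponential factor comes from the product of the unstable sampling zeros, and $1/\ln(n+1)$ reflects the fraction of zeros whose modulus exceeds roughly $n$. Deadbeat control misses this limit by a factor exponential in $n$. The best controller that is linear in its discrete-time sliding mode still misses it by a factor of order $\sqrt n$. At high order, the sliding mode itself must therefore be nonlinear. A suitable law is constructed, and is then used to discretize any robustly stabilizing homogeneous controller that is static or has one integral state. No convex Lyapunov function and no further gain condition are needed.

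Several tools are borrowed. The lower bounds use the inner--outer factorization of minimum-variance control (Peterka, 1972) and a device of Szehr and Zarouf (2021) for Blaschke products. The controller uses the one-sided orthonormal spline of Str\"omberg (1983). Its nonlinear part rests on the method by which Guo, Fang and Lu (2026), building on Banaszczyk (1998), proved the Koml\'os conjecture.

Section~\ref{sec:problem} defines the accuracy constants, and Section~\ref{sec:results} states the main results. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:balancing} proves the balancing lemma, which Section~\ref{sec:controller} uses to construct and analyze the controller. Section~\ref{sec:proper} treats homogeneous sliding-mode controllers, and Section~\ref{sec:conclusions} draws conclusions.

\emph{Notation.} Throughout, $N=n+1$, $t_+=\max\{t,0\}$ and $\ii^2=-1$. The letter $c$ denotes positive absolute constants and $c_n$ constants that depend only on $n$. Except in Section~\ref{sec:proper}, the symbols $O(\cdot)$ and $o(\cdot)$ below refer to $n\to\infty$ unless another variable is indicated.

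\section{Motivation and problem statement}
\label{sec:problem}
The plant is
\begin{equation}
 \dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=u+\phi,\qquad u(t)=u_k\ \text{ on }[t_k,t_{k+1}),
 \label{eq:plant}
\end{equation}
with $t_k=kT$ and the samples $x_{i,k}=x_i(t_k)$. Two disturbance classes $\mathcal D_p(\Delta)$ are treated together. For $p=0$, $\phi$ is measurable with $|\phi|\le\Delta$. For $p=1$, $\phi$ is Lipschitz with $|\dot\phi|\le\Delta$ and has arbitrary amplitude.

\subsection{Accuracy constants}
A \emph{controller} assigns $u_k$ as a deterministic function of $k$, the states $x(t_0),\dots,x(t_k)$ and the inputs $u_0,\dots,u_{k-1}$. It may depend on $T$ and $\Delta$. It is \emph{admissible} if the sampled state is bounded for each initial state and each $\phi\in\mathcal D_p(\Delta)$. It is \emph{eventually linear} if there are affine functions $\ell_k$ of the same data such that, along each closed-loop trajectory with $\phi\in\mathcal D_p(\Delta)$, $u_k$ equals the value of $\ell_k$ from some index on. This index may depend on the trajectory. The controllers of Seeber and Andritsch (2025) and Zapf et al.\ (2026) are eventually linear under their gain conditions.

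The optimal accuracy constant is
\begin{equation}
 C_{n,p}=\inf\ \sup_{x(0),\ \phi\in\mathcal D_p(\Delta)}\ \limsup_{k\to\infty}\frac{|x_{1,k}|}{\Delta T^{n+p}},
 \label{eq:constant}
\end{equation}
where the infimum runs over admissible controllers. Restricting it to eventually linear ones defines $C^{\lin}_{n,p}$. Measuring $t$ in units of $T$, $x_i$ in units of $\Delta T^{n+p+1-i}$, and $u,\phi$ in units of $\Delta T^p$ shows that neither constant depends on $T>0$ or $\Delta>0$. Section~\ref{subsec:onestep} and Sections~\ref{sec:lower}--\ref{sec:controller} take $T=\Delta=1$.

\subsection{Why one sampling interval does not suffice}
\label{subsec:onestep}
Integrating \eqref{eq:plant} shows that $x(k)$, $x(k+1)$ and $u_k$ determine the moments
\begin{equation}
 \int_0^1\sigma^i\phi(k+\sigma)\dd\sigma,\qquad 0\le i<n .
 \label{eq:moments}
\end{equation}
Put $\hat\phi_0=0$ and $\hat\phi_k=n\int_0^1\sigma^{n-1}\phi(k-1+\sigma)\dd\sigma$ for $k\ge1$. This estimate is known at time $k$. Since $n\int_0^1\sigma^{n-1}(1-\sigma)\dd\sigma=1/N$, for $p=1$ it satisfies
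\begin{equation}
 |\phi(k+\sigma)-\hat\phi_k|\le\sigma+1/N\qquad(k\ge1,\ 0\le\sigma\le1).
 \label{eq:estimate}
\end{equation}
The input that would give $x_{1,k+1}=0$ for $\phi=\hat\phi_k$ therefore gives $|x_{1,k+1}|\le2/N!$. No lower bound that ignores admissibility can exceed this value. This input cancels the sampling zeros, however, and for $n\ge3$ the other states then grow exponentially in general. The limit for admissible controllers turns out to be exponentially, not factorially, small.

\section{Main results}
\label{sec:results}
For $p\in\{0,1\}$ and $n\ge1$, define
\[
 \omega_{n,p}=\frac{(e/\pi)^{N}}{(\ln N)^p}.
\]

\begin{thm}[Best possible accuracy]
\label{thm:main}
\textup{(i)} For $p\in\{0,1\}$,
\[
 1\le\liminf_{n\to\infty}\frac{C_{n,p}}{\omega_{n,p}}\le\limsup_{n\to\infty}\frac{C_{n,p}}{\omega_{n,p}}\le4 .
\]
\textup{(ii)} There is an absolute constant $c$ such that, for all $n\ge1$ and $p\in\{0,1\}$,
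\[
 c^{-1}\omega_{n,p}\le C_{n,p}\le c\,\omega_{n,p},\qquad
 c^{-1}\sqrt n\,\omega_{n,p}\le C^{\lin}_{n,p}\le c\sqrt n\,\omega_{n,p}.
\]
These bounds remain valid if \eqref{eq:constant} is formed with $\limsup_{t\to\infty}|x_1(t)|$.
\end{thm}

The upper bounds on $C_{n,p}$ hold after a fixed number of steps and without knowledge of $\Delta$.

\begin{thm}[Sampled and intersample accuracy]
\label{thm:controller}
There are absolute constants $c$ and $n_0$ with the following property. For each $n\ge1$ and $p\in\{0,1\}$, there are an index $k_*$ and, for each $T>0$, a continuous, piecewise linear, positively homogeneous controller with finite memory such that, for all $\Delta\ge0$, $\phi\in\mathcal D_p(\Delta)$, $x(0)\in\R^n$ and $t\ge t_{k_*}$,
\[
 |x_1(t)|\le c\,\omega_{n,p}\Delta T^{n+p},\qquad
 |x_i(t)|\le c_n\Delta T^{n+p+1-i},\qquad |u(t)+\phi(t)|\le c_n\Delta T^p .
\]
If $n\ge n_0$, then also $|x_{1,k}|\le4\,\omega_{n,p}\Delta T^{n+p}$ for $k\ge k_*$.
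\end{thm}

For $p=1$, the case $\Delta=0$ says that constant disturbances are rejected exactly from $t_{k_*}$ on.

The third result concerns a given continuous-time controller. For $p=0$ it is static, and $\zeta=x$. For $p=1$ it adds an integral state $v$ to the input, and $\zeta=(x,v+\phi)$. With the last unit vector $\mathbf e$ of $\R^{n+p}$, the closed loop is assumed to have the form
\begin{equation}
 \dot\zeta\in F(\zeta)+\phi^{(p)}(t)\,\mathbf e .
 \label{eq:continuous}
\end{equation}
Here $F$ is upper semicontinuous with nonempty compact convex values, and its $i$th component is $\zeta_{i+1}$ for $i<n$. The controller is \emph{homogeneous} if
\[
 F(D(\tau)\zeta)=\tau^{-1}D(\tau)F(\zeta),\qquad D(\tau)=\operatorname{diag}(\tau^{n+p},\dots,\tau^2,\tau),\quad\tau>0 .
\]
It is \emph{robustly stabilizing at level} $\bar\Delta$ if the origin of $\dot\zeta\in F(\zeta)+[-\bar\Delta,\bar\Delta]\,\mathbf e$ is globally asymptotically stable for all solutions. An example is the PID-like controller with any gains for which its continuous loop has this stability property.

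\begin{thm}[Proper discretization]
\label{thm:proper}
Every homogeneous controller of the form \eqref{eq:continuous} that is robustly stabilizing at level $\bar\Delta$ has a digital implementation with the following properties, for all initial values and all $\phi\in\mathcal D_p(\Delta)$ with $0\le\Delta\le\bar\Delta$.

\textup{(i)} For every $T>0$, the bounds of Theorem~\ref{thm:controller} hold after a finite time. This time stays bounded as $T\downarrow0$, and so does the input on each bounded time interval.

\textup{(ii)} Every sequence $T\downarrow0$ has a subsequence along which $x$ converges, uniformly on $[0,\infty)$, to the plant state of a solution of \eqref{eq:continuous} with the same initial values and disturbance.
\end{thm}

\section{Lower bounds from the sampling zeros}
\label{sec:lower}
The lower bounds of Theorem~\ref{thm:main} take three steps. (i)~Under random disturbances, the unstable zeros fix a weighted sum of correlations between disturbance and output, whatever the controller (Proposition~\ref{prop:lower}). (ii)~This sum is at least $(1-o(1))\omega_{n,p}$ (Lemma~\ref{lem:size}). (iii)~The weights can be chosen of size $O(n^{-1/2})$, which penalizes linear laws (Lemma~\ref{lem:flat}).

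\subsection{The sampled transfer function}
The following facts are classical (Schoenberg, 1973; \AA str\"om et al., 1984). The series $f_n(z)=\sum_{j\ge1}j^nz^j/n!$ defines a rational function, with
\begin{equation}
 f_n(z)=\frac{zE_n(z)}{n!\,(1-z)^N},\qquad f_n(e^{-s})=\sum_{l\in\Z}(s+2\pi\ii l)^{-N}.
 \label{eq:euler}
\end{equation}
The Euler--Frobenius polynomial $E_n(z)=\prod_{i=1}^{n-1}(z+r_i)$ has distinct $r_i>0$, and their set is invariant under $r\mapsto1/r$. Here $z$ is the delay variable, so the unstable zeros are those in the unit disc. Put $r_0=0$, write $f=f_n$, and factor $f=zBW$ with
\[
 B(z)=\prod_{0<r_i<1}\frac{z+r_i}{1+r_iz},\qquad
 W(z)=W(0)\frac{\prod_{i\ge1}(1+\min\{r_i,1/r_i\}z)}{(1-z)^N},\qquad
 W(0)=\frac1{n!}\prod_{r_i>1}r_i .
\]
Then $|B|=1$ on the unit circle, and $W$ is analytic in the unit disc and positive on $(-1,1)$.

By \eqref{eq:euler}, $\ln E_n(e^t)=\ln n!-t+N\ln\frac{e^t-1}{t}+O(t^N)$ as $t\to0$, and $\ln\frac{e^t-1}t=\frac t2+\frac{t^2}{24}-\frac{t^4}{2880}+\cdots$. With $\tau_i=r_i/(1+r_i)^2$, the second and fourth derivatives at zero give
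\begin{equation}
 \sum_i\tau_i=\frac N{12}\quad(n\ge2),\qquad \sum_i\tau_i(1-6\tau_i)=-\frac N{120}\quad(n\ge4).
 \label{eq:cumulants}
\end{equation}
Finally, for integers $\nu\ge2$ and $0<|\theta|<\pi$, let $S_\nu(\theta)=\sum_l(\theta/(\theta+2\pi l))^\nu$. Then
\begin{equation}
 \sum_l\Bigl|\frac{\theta}{\theta+2\pi l}\Bigr|^\nu\le S_2(\theta)=\frac{(\theta/2)^2}{\sin^2(\theta/2)}\le\frac{\pi^2}4,\qquad \lim_{\nu\to\infty}S_\nu(\theta)=1 .
 \label{eq:alias}
\end{equation}

\subsection{A correlation that no controller can change}
For a real polynomial $A$, define
\[
 \Lambda_0(A)=W(0)A(0),\qquad \Lambda_1(A)=\frac1N\sum_{0\le r_i<1}(1+r_i)W(-r_i)A(-r_i),
\]
and the real, geometrically decaying sequence
\[
 b_j=\frac1{2\pi\ii}\oint_{|z|=1}z^{j-1}\frac{A(z)}{B(z)}\dd z,\qquad j\ge0 .
\]

\begin{prop}[Lower bounds for every order]
\label{prop:lower}
For all $n\ge1$ and $p\in\{0,1\}$, $C_{n,p}\ge\Lambda_p(1)>0$. For $A(z)=1-z^2$, $C^{\lin}_{n,p}\max_j|b_j|\ge\Lambda_p(A)$.
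\end{prop}
\begin{proof}
Fix an admissible controller and an initial state, write $y_k=x_{1,k}$, and let $C$ be a number with $\limsup|y_k|<C$ for every $\phi\in\mathcal D_p(1)$. For a sequence of signs $\varepsilon=(\varepsilon_k)_{k\ge0}$, let $\phi^{(p)}=\varepsilon_k$ on $[k,k+1)$, with $\phi(0)=0$ if $p=1$. Then $x(k)$ and $u_k$ depend only on $\varepsilon_0,\dots,\varepsilon_{k-1}$.

\emph{Uniform bounds.} Let $\Omega_K$ consist of the $\varepsilon$ for which $|y_k|\le C$ and $|x_{n,k}|\le K$ for all $k\ge K$. In the eventually linear case, also require $u_k=\ell_k$ for $k\ge K$. These sets are closed and increasing, and they cover the compact space of sign sequences. By Baire's theorem, one of them has an interior point. Hence there are $K$ and values of $\varepsilon_0,\dots,\varepsilon_{K-1}$ such that every continuation lies in $\Omega_K$. Fix these values, and let the remaining signs be independent and uniform. Since $u_k=x_{n,k+1}-x_{n,k}-\int_k^{k+1}\phi$, the inputs grow at most linearly in $k$, uniformly in the signs.

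\emph{The correlation identity.} For $k\ge K$, the series
\[
 G_k(z)=\sum_{j\ge0}\E[\varepsilon_ky_{k+1+j}]z^j,\qquad U_k(z)=\sum_{j\ge0}\E[\varepsilon_ku_{k+1+j}]z^j
\]
converge for $|z|<1$. A unit pulse of $u$ on $[0,1)$ gives output samples with the generating function $(1-z)f$. A unit pulse of $\phi^{(p)}$ gives $(1-z)f_{n+p}$, where $f_{n+1}=zf'/N$. Linearity of the plant and causality therefore give $zG_k=(1-z)(f_{n+p}+zfU_k)$, that is,
\[
 \frac{G_k}{zB}=(1-z)W\Bigl(\frac{f_{n+p}}{zf}+U_k\Bigr).
\]
Multiply by $A$ and integrate over a circle about zero, of radius less than one, that encloses the zeros of $B$. The term with $U_k$ is analytic and drops out. The quotient $f_{n+p}/(zf)$ is $1/z$ for $p=0$. For $p=1$ it is $f'/(Nf)$, with residue $1/N$ at each $-r_i$. Thus
\begin{equation}
 \sum_{j\ge0}b_j\,\E[\varepsilon_ky_{k+1+j}]=\Lambda_p(A)\qquad(k\ge K).
 \label{eq:correlation}
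\end{equation}

\emph{Averaging.} Sum \eqref{eq:correlation} over $K\le k<K+L$ and sort the terms by $t=k+1+j$. Those with $t>K+L$ contribute at most $C\sum_jj|b_j|$, so
\[
 L\,\Lambda_p(A)\le\sum_{t=K+1}^{K+L}\E\Bigl[y_t\sum_{k=K}^{t-1}b_{t-1-k}\varepsilon_k\Bigr]+C\sum_jj|b_j| .
\]
For $A=1$, Parseval's identity gives $\sum_jb_j^2\le1$, so each expectation is at most $C$ by Cauchy--Schwarz. In the eventually linear case, $y_t$ is affine in $\varepsilon_K,\dots,\varepsilon_{t-1}$, with the coefficients $\E[\varepsilon_ky_t]$. As $|y_t|\le C$ for all signs, their absolute values sum to at most $C$, and each expectation is at most $C\max_j|b_j|$. Dividing by $L$ and letting $L\to\infty$ proves both bounds.
\end{proof}

For $n=3$, the zeros $-2\pm\sqrt3$ give $C_{3,0}\ge(2+\sqrt3)/6>0.62$ and $C_{3,1}\ge(3+4/\sqrt3)/24>0.22$. The second value already exceeds the ceiling $2/4!$ of Section~\ref{subsec:onestep}.

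\subsection{Distribution of the zeros}
\begin{lem}[Size of the correlation]
\label{lem:size}
For $A=1$ and for $A=1-z^2$, $\Lambda_p(A)\ge(1-o(1))\,\omega_{n,p}$.
\end{lem}
\begin{proof}
\emph{Product of the zeros.} The mean of $\ln|\theta|$ over $(-\pi,\pi)$ is $\ln(\pi/e)$. Jensen's formula and \eqref{eq:euler} therefore give
\[
 \ln W(0)=\frac1{2\pi}\int_{-\pi}^\pi\ln|f(e^{\ii\theta})|\dd\theta=N\ln\frac e\pi+\frac1\pi\int_0^\pi\ln|S_N(\theta)|\dd\theta .
\]
For even $N$, $S_N\ge1$. For odd $N$, the terms $l=0,-1,1,-2,\dots$ alternate in sign and decrease in modulus. In both cases $S_N\ge1-(\theta/\pi)^N$. Since $\int_0^1\ln(1-t^N)\dd t=-\sum_{j\ge1}\frac1{j(jN+1)}\ge-\frac2N$,
\begin{equation}
 W(0)\ge e^{-2/N}(e/\pi)^N .
 \label{eq:mahler}
\end{equation}
This settles $p=0$.

\emph{Number of small zeros.} Let $\varrho=1/(N\ln N)$, and let $\nu$ count the $i\ge0$ with $r_i\le\varrho$. For $0<z<1$, the probability distribution on $j\ge1$ with weights proportional to $j^nz^j$ has the mean $\bar\jmath=zf'(z)/f(z)$. The mean of $z(1+1/j)^n$ is the probability of $j\ge2$. By convexity, $z(1+1/\bar\jmath)^n\le1$, and hence
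\[
 \frac1{z^{-1/n}-1}\le\bar\jmath=\sum_{i\ge0}\frac z{z+r_i}+\frac{Nz}{1-z}\le\nu+\frac{Nz}\varrho+\frac{Nz}{1-z}.
\]
The choice $z=1/(N\ln^3N)$ gives $\nu\ge(1-o(1))N/\ln N$.

For $0\le r\le\varrho$, we have $W(-r)\ge W(0)(1-r)^{2N}\ge(1-2/\ln N)W(0)$ and $A(-r)\ge1-\varrho^2$. All other terms of $\Lambda_1(A)$ are nonnegative. Hence $\Lambda_1(A)\ge(1-o(1))W(0)\nu/N$, and \eqref{eq:mahler} completes the proof.
\end{proof}

The factor $1-z^2$ vanishes at the inflection points of the phase of $B$. Szehr and Zarouf (2021) use it in this way for powers of one Blaschke factor.

\begin{lem}[Flat weights]
\label{lem:flat}
For $A=1-z^2$ and $n\ge4$, $\max_j|b_j|\le c/\sqrt n$.
\end{lem}
\begin{proof}
Write $B(e^{\ii\theta})=e^{\ii\Phi(\theta)}$. Then $\Phi'=\sum_{0<r_i<1}(1-r_i^2)/(1+2r_i\cos\theta+r_i^2)$. With $1-4\tau_i=(1-r_i)^2/(1+r_i)^2$, differentiation gives
\[
 |\Phi''(\theta)|\ge2|\sin\theta|\sum_{r_i<1}\tau_i\frac{1-r_i}{1+r_i}\ge|\sin\theta|\sum_i\tau_i(1-4\tau_i)=\frac N{45}|\sin\theta| .
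\]
The second step uses the symmetry $r\mapsto1/r$, and the last uses \eqref{eq:cumulants}. Now $A(e^{\ii\theta})=-2\ii e^{\ii\theta}\sin\theta$ and $|\sin\theta|=\int_0^1\mathbf 1_{\{|\sin\theta|>s\}}\dd s$. On each of the two intervals where $|\sin\theta|>s$, van der Corput's second-derivative test bounds $|\int e^{\ii((j+1)\theta-\Phi(\theta))}\dd\theta|$ by $c(Ns)^{-1/2}$. Integration over $s$ gives the claim.
\end{proof}

Proposition~\ref{prop:lower} and Lemmas~\ref{lem:size} and~\ref{lem:flat} give the lower bounds of Theorem~\ref{thm:main} for large $n$. The finitely many other $n$ are covered by $C^{\lin}_{n,p}\ge C_{n,p}>0$.

\section{Causal balancing}
\label{sec:balancing}
Under a linear law, a worst-case disturbance aligns its past contributions, so that their absolute values add. The next lemma lets a nonlinear law make them add in squares.

\begin{lem}[Causal balancing]
\label{lem:balance}
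Let $\kappa=3.98$, and let $a_1,\dots,a_L\in\R^Q$ have Euclidean norm at most one. There are continuous, piecewise linear, positively homogeneous functions $s_k=s_k(q_1,\dots,q_{k-1})$ such that
\[
 \Bigl\|\sum_{k=1}^L(q_k+s_k)a_k\Bigr\|_\infty\le\kappa\max_k|q_k|\qquad(q\in\R^L).
\]
\end{lem}

With $3\sqrt{2\pi}$ in place of $\kappa$, a causal strategy for $|q_k|\le1$ can be read off from Guo et al.\ (2026, Proposition~2.2 and Lemma~2.4). The proof below follows their scheme of a cosine product, symmetrization and convexity along sections; see Bandeira (2026) and Akbas and Sra (2026) for other versions of it. It is included because the $s_k$ are unconstrained here, which allows the smaller constant.

For a nonempty bounded open convex set $K\subset\R^k$ and $\alpha\in(0,\infty)^k$, put $|\alpha|=\sum_i\alpha_i$ and
\[
 \lambda_\alpha(K)=\inf\Bigl\{\int\sum_i\alpha_i(\partial_i\psi)^2:\ \psi\in H^1_0(K),\ \int\psi^2=1\Bigr\}.
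\]
After a scaling of the coordinates, this is the first Dirichlet eigenvalue. It therefore does not increase when $K$ is enlarged, or under Steiner symmetrization along a coordinate axis (P\'olya and Szeg\H o, 1951). It is also convex under Minkowski combinations (Brascamp and Lieb, 1976):
\begin{equation}
 \lambda_\alpha((1-t)K+tK')\le(1-t)\lambda_\alpha(K)+t\lambda_\alpha(K'),\qquad0\le t\le1 .
 \label{eq:BL}
\end{equation}
The lowest eigenvalue of $-\mathrm d^2/\mathrm dt^2+|t|$ on $\R$ is $a_*=1.01879\ldots$, where $-a_*$ is the first zero of $\mathrm{Ai}'$. By scaling, for $\chi\in C_c^\infty(\R)$ and $\alpha_k,\beta>0$,
\begin{equation}
 \int\bigl(\alpha_k\chi'^2+\beta|t|\chi^2\bigr)\dd t\ge a_*\alpha_k^{1/3}\beta^{2/3}\int\chi^2\dd t .
 \label{eq:airy}
\end{equation}
Put $\vartheta=4a_*^3/27$, so that $(\pi/2\kappa)^2<0.156<\vartheta<0.157$.

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
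Call a nonempty bounded open convex set $K\subset\R^k$ \emph{wide} if $\lambda_\alpha(K)\le\vartheta|\alpha|$ for all $\alpha$.

\emph{The target set is wide.} Append the rows of $\epsilon I_L$ to the matrix with the columns $a_k$. For small $\epsilon>0$, this gives an injective matrix $X$ whose columns $\tilde a_k$ satisfy $(\pi/2\kappa)^2\|\tilde a_k\|_2^2<\vartheta$. Let $K(y)=\{\xi:\|X\xi+y\|_\infty<\kappa\}$. Let $\Psi(y)=\prod_i\cos(\pi y_i/2\kappa)$ for $\|y\|_\infty<\kappa$, and $\Psi=0$ elsewhere. The partial derivatives of $\Psi$ are orthogonal in $L^2$, so
\[
 \int\sum_k\alpha_k(\tilde a_k^\top\nabla\Psi)^2<\vartheta|\alpha|\int\Psi^2 .
\]
Apply Fubini's theorem along the translates of the range of $X$, in the manner of Lieb (1983). For some $y$, the function $\xi\mapsto\Psi(X\xi+y)$ then shows $\lambda_\alpha(K(y))<\vartheta|\alpha|$. As $K(-y)=-K(y)$ and $K(0)\supset\frac12K(y)+\frac12K(-y)$, \eqref{eq:BL} shows that $K_L:=K(0)$ is wide.

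\emph{Wide sets have long fibers.} Let $K_k\subset\R^k$ be wide, and let $\ell(\xi')$ be the length of the fiber $\{t:(\xi',t)\in K_k\}$. If $\ell\le2$ everywhere, then $\lambda_\alpha(K_k)\ge\alpha_k\pi^2/4$, which is impossible for large $\alpha_k$. Hence $K_{k-1}:=\{\ell>2\}$ is nonempty.

\emph{For $k\ge2$, the set $K_{k-1}$ is wide.} Fix $\alpha'\in(0,\infty)^{k-1}$. The function $\ell$ is concave on the projection of $K_k$. Thus the sets $\{\ell>2t\}$ are open and convex, and by \eqref{eq:BL} the function $g(t)=\lambda_{\alpha'}(\{\ell>2t\})$ is convex and nondecreasing on $[0,\frac12\sup\ell)$. The point $1$ is interior to this interval, so $g(t)\ge g(1)+\beta(t-1)$ there for some $\beta\ge0$.

The Steiner symmetral of $K_k$ along the last axis has the section $\{\ell>2|t|\}$ at height $t$. For a smooth, compactly supported $\psi$ on it with $\int\psi^2=1$, the energy for $\alpha=(\alpha',\alpha_k)$ is therefore at least $\int\bigl(g(|t|)\psi^2+\alpha_k(\partial_t\psi)^2\bigr)$. Applying \eqref{eq:airy} on each fiber gives
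\[
 \vartheta|\alpha'|+\vartheta\alpha_k\ge\lambda_\alpha(K_k)\ge g(1)-\beta+a_*\alpha_k^{1/3}\beta^{2/3}.
\]
If $\beta=0$, let $\alpha_k\downarrow0$. Otherwise take $\alpha_k=27\beta/(8a_*^3)$, for which $\vartheta\alpha_k=\beta/2$ and the last term is $3\beta/2$. In both cases $g(1)\le\vartheta|\alpha'|$, as claimed.

\emph{The strategy.} By induction, $K_L,\dots,K_1$ are wide and symmetric about zero, and $K_0=\R^0$. Let $w\in[-1,1]^L$. Given $(\xi_1,\dots,\xi_{k-1})\in K_{k-1}$, let $Z_k$ be the midpoint of its fiber in $K_k$, and put $\xi_k=Z_k+w_k$. The fiber is longer than $2$, so $(\xi_1,\dots,\xi_k)\in K_k$. Thus $Z_k$ depends only on $w_1,\dots,w_{k-1}$, $Z_k(0)=0$, and $\|\sum_k(w_k+Z_k)a_k\|_\infty<\kappa$.

For $q\in\R^L$ and $\tau>0$, let $w^\tau_j=\sgn(q_j)\mathbf 1_{\{|q_j|>\tau\}}$, and put $s_k=\int_0^\infty Z_k(w^\tau)\dd\tau$. This function is continuous and positively homogeneous. It is linear on each cone on which the signs and the order of the $|q_j|$ are fixed. Finally,
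\[
 q_k+s_k=\int_0^{\max_j|q_j|}\bigl(w_k^\tau+Z_k(w^\tau)\bigr)\dd\tau ,
\]
and the triangle inequality gives the bound.
\end{proof}

\section{A controller with near-optimal accuracy}
\label{sec:controller}
This section proves Theorem~\ref{thm:controller} and the upper bounds of Theorem~\ref{thm:main}. A linear part turns the response to each sampling interval of the disturbance into a multiple $q_kh(t-k)$ of one fixed pulse, up to a negligible remainder. Here $|q_k|\le(1+o(1))\omega_{n,p}$, and $h$ has nearly unit energy. Lemma~\ref{lem:balance} then keeps these pulses from accumulating. The construction applies to every $n\ge1$, and the estimates are made for large $n$.

\subsection{The output pulse}
Let $M$ be the cardinal B-spline of degree $n$, the $N$-fold convolution of $\mathbf 1_{[0,1]}$. It is supported on $[0,N]$, satisfies $0\le M(t)=M(N-t)\le\min\{1,t_+^n/n!\}$, and has the Fourier transform $\widehat M(\theta)=((1-e^{-\ii\theta})/\ii\theta)^N$. Its $n$th derivative is constant between integers. Adding $\xi M^{(n)}(t-j)$ to the input, for $j\ge0$, thus respects the hold and adds $\xi M(t-j)$ to the output. We call this \emph{commanding} $\xi M(t-j)$. It is causal if $\xi$ is known at time $j$.

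By \eqref{eq:euler}, with $2n+1$ in place of $n$,
\[
 \Pi(\theta):=\sum_l|\widehat M(\theta+2\pi l)|^2=\frac{|E_{2n+1}(e^{-\ii\theta})|}{(2n+1)!}>0 .
\]
Hence $E_{2n+1}$ has exactly $n$ zeros $-\rho_i$ in $(-1,0)$, and $\Pi(\theta)=|\Gamma(e^{-\ii\theta})|^2$ with
\[
 \Gamma(z)=\gamma_0\prod_{i=1}^n(1+\rho_iz)=\sum_{i=0}^n\gamma_iz^i,\qquad\gamma_0>0 .
\]
Write $1/\Gamma(z)=\sum_{j\ge0}g_jz^j$. The function $\sum_jg_jM(t-j)$ is Str\"omberg's orthonormal spline, and the pulse is a truncation of it.

\begin{lem}[Pulse]
\label{lem:pulse}
We have $\gamma_0=(1+o(1))(e/\pi)^N$, and $0<\gamma_i\le\gamma_02^{-i}\binom ni$ for $n\ge2$. There is an integer $H\ge2N$ such that $h(t)=\sum_{j=0}^{H-N}g_jM(t-j)$, which is supported in $[0,H]$, satisfies
\[
 \sum_jh(j)^2=1+o(1),\qquad\int\dot h^2\dd t\le c,\qquad\sup_t\sum_j|h(t+j)|\le c\sqrt n .
\]
\end{lem}
\begin{proof}
\emph{Coefficients.} On $(-\pi,\pi)$, $\Pi=|\widehat M|^2S_{2N}$ with $S_{2N}\ge1$. The mean of $\frac12\ln\Pi$ is $\ln\gamma_0$, and the mean of $\ln|\widehat M|$ is $N\ln(e/\pi)$. The formula for $\gamma_0$ follows from \eqref{eq:alias} by dominated convergence. The first identity of \eqref{eq:cumulants}, for $E_{2n+1}$, gives $\sum_i\rho_i/(1+\rho_i)^2=N/12$. Hence $\sum_i\rho_i\le N/3\le n/2$, and Maclaurin's inequality bounds the $\gamma_i$.

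\emph{Energy.} The $g_j$ decay geometrically, so it suffices to prove the three estimates without truncation and then take $H$ large. By Parseval's identity and Poisson summation,
\[
 \sum_jh(j)^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{S_N^2}{S_{2N}}\dd\theta,\qquad
 \int\dot h^2\dd t=\frac1{2\pi}\int_{-\pi}^\pi\theta^2\frac{S_{2N-2}}{S_{2N}}\dd\theta ,
\]
and \eqref{eq:alias} gives the first two estimates.

\emph{Absolute sum.} For $t\in[0,1]$, the numbers $h(t+j)$ are the Fourier coefficients of
\[
 \Theta(\theta)=\frac{P(\theta)}{\Gamma(e^{-\ii\theta})},\qquad P(\theta)=\sum_l\widehat M(\theta+2\pi l)e^{\ii(\theta+2\pi l)t}.
\]
The function $(1-e^{-\ii\theta})/\ii\theta$ has a derivative bounded by $1/2$ on $\R$, and modulus at least $2/\pi$ on $(-\pi,\pi)$. On this interval, \eqref{eq:alias} therefore gives $|P|\le c|\widehat M|$, $|P'|\le cN|\widehat M|$ and $|\Pi'|\le cN\Pi$, while $|\widehat M(\theta)|\le|\Gamma(e^{-\ii\theta})|$. Since $\ln\Gamma$ is analytic on the closed unit disc, the $L^2$ norm of $\frac{\mathrm d}{\mathrm d\theta}\ln\Gamma(e^{-\ii\theta})$ is $\sqrt2$ times that of its real part $\Pi'/2\Pi$. Thus $\|\Theta\|_2\le c$ and $\|\Theta'\|_2\le cN$, so that $\sum_j(1+j^2/N^2)h(t+j)^2\le c$. Cauchy--Schwarz and $\sum_j(1+j^2/N^2)^{-1}\le cN$ finish the proof.
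\end{proof}

\subsection{The linear part}
\label{subsec:linear}
The input contains the term $-p\hat\phi_k$. The remaining disturbance is $d=\phi-p\hat\phi_k$ on $[k,k+1)$, and \eqref{eq:estimate} gives
\begin{equation}
 |d(k+\sigma)|\le(\sigma+1/N)^p\le2\qquad(k\ge1,\ 0\le\sigma<1).
 \label{eq:residual}
\end{equation}
Marsden's identity (de Boor, 2001) reads
\[
 \frac{(t-\sigma)^n}{n!}=\sum_{j\in\Z}\mu_j(\sigma)M(t-j),\qquad\mu_j(\sigma)=\frac1{n!}\prod_{a=1}^n(j+a-\sigma).
\]
In particular, the polynomial response to $x(0)$ is a series in the $M(t-j)$. The controller commands the negatives of its terms with $j\ge0$, which removes this response for $t\ge n$.

The part of $d$ on $[k,k+1)$ contributes $Y_k(t)=\int_0^1\frac{(t-k-\sigma)_+^{n-1}}{(n-1)!}d(k+\sigma)\dd\sigma$ to the output. Differentiating Marsden's identity in $\sigma$ gives, for $t\ge k+1$,
\begin{equation}
 Y_k(t)=\sum_{j>-n}d_{k,j}M(t-k-j),\qquad d_{k,j}=-\int_0^1\mu_j'(\sigma)\,d(k+\sigma)\dd\sigma .
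 \label{eq:expansion}
\end{equation}
As $\mu_j'$ has degree $n-1$, all $d_{k,j}$ are known at time $k+1$ by \eqref{eq:moments}. At that time, the controller can replace the coefficients with $j\ge1$ by any others. Those with $j\le0$ are beyond its reach.

Let $m=\lfloor n/4\rfloor$, and define
\[
 q_{k,l}=\sum_{i=l}^m\gamma_{i-l}\,d_{k,-i}\quad(0\le l\le m),\qquad q_k=q_{k,0}.
\]
The controller commands the terms that change $Y_k$ into
\begin{equation}
 R_k(t)=\sum_{l=0}^mq_{k,l}\,h(t-k+l)+\sum_{i=m+1}^{n-1}d_{k,-i}M(t-k+i)\qquad(t\ge k+1),
 \label{eq:response}
\end{equation}
with $R_k=Y_k$ for $t\le k+1$. This is causal, because only coefficients with $j\ge1$ change. Indeed, for $0\le i\le m$, the coefficient of $M(t-k+i)$ in \eqref{eq:response} is
\[
 \sum_{l=i}^mg_{l-i}\,q_{k,l}=\sum_{i'=i}^md_{k,-i'}\sum_{l=i}^{i'}g_{l-i}\gamma_{i'-l}=d_{k,-i},
\]
and for $i>m$ only the second sum contributes. Each $R_k$ vanishes outside $[k,k+H]$, and so does the input that produces it.

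\begin{lem}[Reduction to one pulse]
\label{lem:reduction}
Uniformly in $\phi\in\mathcal D_p(1)$,
\[
 \sup_{k\ge1}|q_k|\le(1+o(1))\,\omega_{n,p},\qquad
 \sup_t\sum_{k\ge1}|R_k(t)-q_kh(t-k)|=O(\gamma_0/\sqrt n)=o(\omega_{n,p}).
\]
\end{lem}
\begin{proof}
On $[0,1]$, the polynomial $\mu_0=\prod_{a=1}^n(1-\sigma/a)\le N^{-\sigma}$ decreases from $1$ to $0$. For $1\le i<n$, the zeros of $\mu_{-i}$ are real and simple, and $0$ and $1$ are consecutive zeros. Hence $|\mu_{-i}|$ first increases and then decreases on $[0,1]$. Moreover,
\begin{equation}
 \binom ni|\mu_{-i}(\sigma)|=\frac{\sigma(\sigma+1)\cdots(\sigma+i-1)}{i!}\prod_{a=1}^{n-i}\Bigl(1-\frac\sigma a\Bigr)\le\sigma(n-i+1)^{-\sigma}.
 \label{eq:mu}
\end{equation}
With \eqref{eq:residual}, it follows that
\begin{equation}
 |d_{k,-i}|\le4\Big/\binom ni\qquad(0\le i<n,\ k\ge1).
 \label{eq:dbound}
\end{equation}

\emph{The main coefficient.} Since $\int|\mu_0'|=1$ and $\int\sigma|\mu_0'|=\int\mu_0\le1/\ln N$, we have $|d_{k,0}|\le(1+o(1))(\ln N)^{-p}$. For $1\le i\le m$, integration by parts on the two intervals of monotonicity gives
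\[
 \int_0^1|\mu_{-i}'|=2\max|\mu_{-i}|,\qquad\int_0^1\sigma|\mu_{-i}'|\le2\max_\sigma\sigma|\mu_{-i}|+\int_0^1|\mu_{-i}| .
\]
By \eqref{eq:mu}, these are at most $c/\ln N$ and $c/\ln^2N$, respectively, divided by $\binom ni$. Thus $\binom ni|d_{k,-i}|\le c(\ln N)^{-p-1}$, and Lemma~\ref{lem:pulse} yields
\[
 |q_k|\le\gamma_0\sum_{i=0}^m2^{-i}\binom ni|d_{k,-i}|\le(1+o(1))\,\omega_{n,p}.
\]

\emph{The other pulses.} For $1\le i\le m$, $\binom n{i-1}/\binom ni\le4i/(3n)\le1/3$. With \eqref{eq:dbound},
\[
 \sum_{l=1}^m\sup_{k\ge1}|q_{k,l}|\le4\gamma_0\sum_{a=0}^{m-1}2^{-a}\sum_{i=a+1}^m\frac{\binom na}{\binom ni}\le4\gamma_0\sum_{a\ge0}2^{-a}\frac{2(a+1)}n=\frac{32\gamma_0}n .
\]
By the last estimate of Lemma~\ref{lem:pulse}, the terms of \eqref{eq:response} with $l\ge1$ contribute $O(\gamma_0/\sqrt n)$ to the sum over $k$.

\emph{The remaining terms.} For $n/4<i\le3n/4$, the inequality $\binom na\ge(n/a)^a$ with $a=\min\{i,n-i\}$ gives $\binom ni\ge2^{n/2}$. For $i>3n/4$ and $t\ge k+1$, we have $M(t-k+i)\le(n/4)^n/n!\le(e/4)^n\le2^{-n/2}$. Each term of the second sum in \eqref{eq:response} is therefore at most $4\cdot2^{-n/2}$ in modulus, and at most $nN$ pairs $(k,i)$ contribute at a given $t$. On $[k,k+1]$, finally, $|R_k|\le2/n!$ and $|q_kh(t-k)|\le|q_k|/(\gamma_0n!)$. As $2^{-1/2}<e/\pi$, all these contributions are $o(\gamma_0/\sqrt n)$.
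\end{proof}

\begin{rem}[Deadbeat control]
\label{rem:deadbeat}
Deadbeat control cancels all terms of \eqref{eq:expansion} with $j\ge1$. Suppose that it also subtracts the preceding disturbance average, as in Zapf et al.\ (2026). The ramp $\phi(t)=t$ then leaves $d(k+\sigma)=\sigma+\frac12$, so $d_{k,0}=\frac12+\int_0^1\mu_0$ and $d_{k,-i}=\int_0^1\mu_{-i}$ for $1\le i<n$. Since $\sum_jM(j)=1$, the sampled output settles at
\[
 \frac12+\sum_{i=0}^{n-1}\int_0^1\mu_{-i}\dd\sigma\sum_{j>i}M(j).
\]
For $n=2$, this is their constant $7/8$. By \eqref{eq:mu}, it tends to $1/2$ as $n\to\infty$, whereas $C_{n,1}$ tends to zero exponentially.
\end{rem}

\subsection{The nonlinear part and proof of the accuracy bounds}
At each time $k\ge0$, the controller also commands $s_kh(t-k)$, where $s_k$ depends only on the $q_j$ with $j<k$. These are known at time $k$. For $t\ge H$, the responses to $x(0)$ and to the first interval have ended, and Lemma~\ref{lem:reduction} gives
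\begin{equation}
 x_1(t)=y(t)+o(\omega_{n,p}),\qquad y(t)=\sum_{k\ge0}(q_k+s_k)h(t-k).
 \label{eq:output}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:controller}]
\emph{The quantities to be balanced.} Fix $l_0$ with $2^{l_0}\ge4n^2$, and let $\eta>0$. For a function $g$, let $\mathcal Lg$ be the list of the numbers
\[
 g(j),\qquad\eta\,2^{l/4}\bigl[g((j+1)2^{-l})-g(j2^{-l})\bigr]\qquad(j\in\Z,\ 1\le l\le l_0).
\]
Each entry involves one closed sampling interval only. By Cauchy--Schwarz,
\[
 \|\mathcal Lh\|_2^2\le\sum_jh(j)^2+\eta^2\sum_{l\ge1}2^{-l/2}\int\dot h^2\dd t .
\]
By Lemma~\ref{lem:pulse}, an absolute constant $\eta$ can be fixed such that $\|\mathcal Lh\|_2\le1.001$ for large $n$. Integer shifts of $h$ have the same norm.

Suppose that $g$ is a polynomial of degree at most $n$ on a sampling interval, and that the entries belonging to this interval are at most $\beta$ in modulus. Each point of the grid $2^{-l_0}\Z$ is reached from an integer by at most one increment per level, so $|g|\le(1+6/\eta)\beta$ on the grid. Markov's inequality $\max|\dot g|\le2n^2\max|g|$ then gives
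\begin{equation}
 |g|\le2(1+6/\eta)\beta\quad\text{on the whole interval}.
 \label{eq:between}
\end{equation}

\emph{Choice of $s_k$.} Put $L=1000H$, and $q_k=0$ for $k<0$. There are $L$ partitions of $\Z$ into blocks of $L$ consecutive integers. For each partition, apply Lemma~\ref{lem:balance} on every block to the vectors $\mathcal Lh(\cdot-k)/\|\mathcal Lh\|_2$, which have finitely many nonzero entries. The same functions serve all blocks. Let $s_k$ be the average of the $L$ resulting values. It depends only on $q_{k-L+1},\dots,q_{k-1}$ and vanishes for $k\le0$. The complete controller is thus continuous, piecewise linear and positively homogeneous, and it has finite memory.

\emph{Output bounds.} Let $k_*=H+L+1$ and $j\ge k_*$. Only the $H$ indices $j-H<k\le j$ contribute to $y$ on $[j,j+1]$. They lie in one block for all but at most $H$ partitions, and in two blocks for the others. These blocks contain only indices $k\ge1$. Every entry of $\mathcal Ly$ on this interval therefore has modulus at most
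\[
 \kappa\,(1+H/L)\,\|\mathcal Lh\|_2\sup_{k\ge1}|q_k|\le(3.99+o(1))\,\omega_{n,p}.
\]
With \eqref{eq:output} and \eqref{eq:between}, this gives both bounds on $x_1$ for all $n$ from some absolute $n_0$ on.

\emph{Other states and small orders.} For each fixed $n\ge1$ and $t\ge k_*$, the output is a sum of boundedly many terms $R_k$ and $s_kh(\cdot-k)$. By \eqref{eq:residual}, their derivatives up to order $n$ are bounded by $c_n$. This bounds the $x_i$ and $u+\phi=x_1^{(n)}$. It also gives the intersample bound on $x_1$ for $n<n_0$, after enlarging $c$.

By positive homogeneity, undoing the normalization gives a controller that does not depend on $\Delta$. The case $\Delta=0$ follows because $\mathcal D_p(0)\subset\mathcal D_p(\Delta)$ for all $\Delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds were proved in Section~\ref{sec:lower}, and they hold a fortiori for $\limsup_t|x_1(t)|$. Theorem~\ref{thm:controller} gives the upper bounds on $C_{n,p}$. With $s_k=0$, the same controller is linear and admissible. For it, \eqref{eq:output} and Lemmas~\ref{lem:pulse} and~\ref{lem:reduction} give $|x_1(t)|\le c\sqrt n\,\omega_{n,p}$ for $t\ge k_*$.
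\end{proof}

\section{Proper discretization of homogeneous controllers}
\label{sec:proper}
Following Zapf et al.\ (2026), the implementation runs a copy of the continuous closed loop, driven by reconstructed disturbance averages, and makes the plant follow it. Two things change. The plant follows by the law of Theorem~\ref{thm:controller}. The copy is advanced by explicit steps and stopped near the origin, so that its Lyapunov function need not have convex sublevel sets. In this section $n$ is fixed, and $O(\cdot)$ refers to $T\downarrow0$.

\subsection{The implementation}
Let $J$ be the system matrix of \eqref{eq:plant}, and let $\mathbf b=(1/n!,\dots,1/1!)^\top$. Let $P_1$ have $(e^J-I)^i\mathbf b$ as its column $n-i$, for $0\le i<n$. This matrix is upper triangular with unit diagonal, its last column is $\mathbf b$, and $P_1(I+J)=e^JP_1$. Hence the matrix $P_T=I+O(T)$ with the entries $T^{j-i}(P_1)_{ij}$ maps the forward-Euler model of the undisturbed chain onto its exact sampled model, for the same inputs.

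Let $\bar\phi_k$ be the average of $\phi$ over $[t_k,t_{k+1}]$, which is known at $t_{k+1}$, and let $\bar\phi_k=0$ for $k<0$. Put $\delta_k=\bar\phi_{k-1}$ if $p=0$, and $\delta_k=(\bar\phi_{k-1}-\bar\phi_{k-2})/T$ if $p=1$. Then $|\delta_k|\le\Delta$ for $k\ge2$. With $|\zeta|_D=\max_i|\zeta_i|^{1/(n+p+1-i)}$ and a constant $R$ independent of $T$, the implementation has three parts.
\begin{enumerate}
\item \emph{Copy.} Start from $\zeta^0=P_T^{-1}x(0)$, extended by $v(0)$ if $p=1$. Iterate
\[
 \zeta^{k+1}=\zeta^k+T(f^k+\delta_k\mathbf e),\qquad f^k\in F(\zeta^k),
\]
with any fixed selection, up to the first index $k_{\rm cap}\ge2$ with $|\zeta^{k_{\rm cap}}|_D\le RT$.
\item \emph{Reference.} Let $x^{\rf}$ be the state of the undisturbed chain started at $x(0)$. Its held input is $u^{\rf}_k=(\zeta_n^{k+1}-\zeta_n^k)/T$ for $k<k_{\rm cap}$, and the $n$-step deadbeat feedback of $x^{\rf}(t_k)$ afterwards.
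\item \emph{Input.} Apply $u^{\rf}_k$ plus the input that the controller of Theorem~\ref{thm:controller} computes for $x-x^{\rf}$.
\end{enumerate}

\subsection{Capture and small sampling times}
\begin{proof}[Proof of Theorem~\ref{thm:proper}]
\emph{Decrease.} Write $\bar F=F+[-\bar\Delta,\bar\Delta]\mathbf e$. An asymptotically stable homogeneous inclusion with the stated regularity has a smooth homogeneous strict Lyapunov function (Nakamura et al., 2002; Bernuau et al., 2014). Taking a root and rescaling gives a continuous positive definite $V$, continuously differentiable off zero, with
\[
 V(D(\tau)\zeta)=\tau V(\zeta),\qquad\nabla V(\zeta)^\top f\le-2\quad(\zeta\ne0,\ f\in\bar F(\zeta)).
\]
The map $\bar F$ is bounded on the compact set $\{V=1\}$, and $\nabla V$ is uniformly continuous near this set. Hence there is $\epsilon_0>0$ such that $V(\chi+\epsilon f)\le1-\epsilon$ whenever $V(\chi)=1$, $f\in\bar F(\chi)$ and $0<\epsilon\le\epsilon_0$. By homogeneity,
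\[
 V(\zeta+Tf)\le V(\zeta)-T\qquad\bigl(f\in\bar F(\zeta),\ V(\zeta)\ge T/\epsilon_0\bigr).
\]
Choose $R$ such that $|\zeta|_D>RT$ implies $V(\zeta)\ge T/\epsilon_0$. Each step with $2\le k<k_{\rm cap}$ then lowers $V$ by at least $T$, so $t_{k_{\rm cap}}\le2T+V(\zeta^2)$.

\emph{Accuracy.} The reference and its input vanish from $t_{k_{\rm cap}+n}$ on. The difference $x-x^{\rf}$ obeys \eqref{eq:plant} with the input $u-u^{\rf}$. The bounds of Theorem~\ref{thm:controller} thus hold for the plant from the index $\max\{k_*,k_{\rm cap}+n\}$ on.

\emph{Small sampling times.} As $T\downarrow0$, $\zeta^2$ tends to the initial state of \eqref{eq:continuous}; for $p=1$, this uses $T\delta_1=\bar\phi_0\to\phi(0)$. Therefore $t_{k_{\rm cap}}$ stays bounded, and so do the $\zeta^k$ and $u^{\rf}_k$ before capture. Up to $k_{\rm cap}$, $x^{\rf}(t_k)$ is $P_T$ times the first $n$ components of $\zeta^k$. During the deadbeat steps, scaling gives $x_i^{\rf}=O(T^{n+p+1-i})$ and $u^{\rf}=O(T^p)$.

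The difference $x-x^{\rf}$ starts at zero. By the construction in Section~\ref{sec:controller}, its $i$th component is at most $c_nT^{n+1-i}\sup|d|$ in modulus, and the commanded input is at most $c_n\sup|d|$. Here $d=\phi-p\hat\phi_k$ stays bounded on $[0,\infty)$ as $T\downarrow0$, and $\hat\phi_k$ stays bounded on bounded time intervals. This proves~(i), and shows that $x-x^{\rf}=O(T)$ uniformly.

\emph{Convergence.} The polygons through the points $(t_k,\zeta^k)$, $2\le k\le k_{\rm cap}$, are uniformly bounded and uniformly Lipschitz. Moreover, $T\sum_{j=2}^k\delta_j=\int_0^{t_k}\phi^{(p)}\dd t+O(T)$. Along a subsequence, $t_{k_{\rm cap}}\to t_*$ and the polygons converge uniformly. By the closure theorem for upper semicontinuous inclusions with convex values (Filippov, 1988, \S7), the limit solves \eqref{eq:continuous} on $[0,t_*]$. It ends at zero, because $|\zeta^{k_{\rm cap}}|_D\le RT$. By stability, every continuation of this solution stays at zero. The reference is within $O(T)$ of the first $n$ components of the polygon before capture, and within $O(T)$ of zero afterwards. This proves~(ii).
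\end{proof}

\section{Conclusions}
\label{sec:conclusions}
For an integrator chain with exact state samples and a zero-order hold, the best possible worst-case accuracy has been determined for every relative degree up to a universal factor. It is of order $\Delta(eT/\pi)^{n+1}/\ln(n+1)$ for Lipschitz disturbances and $\Delta T^n(e/\pi)^{n+1}$ for bounded ones. The unstable sampling zeros set this limit. A linear discrete-time sliding mode costs a factor of order $\sqrt n$. A piecewise linear one avoids this loss, and it can be combined with the transient of any robustly stabilizing homogeneous controller of the form \eqref{eq:continuous}.

The constants $c$ and $n_0$ have not been evaluated, so the advantage of nonlinear laws is established only for large $n$. The balancing law is a finite construction, but no efficient evaluation of it is given. Noise, delay and input-gain errors are not covered. It remains open whether $C_{n,p}/\omega_{n,p}$ converges and, if so, to which number in $[1,4]$.

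\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acary, V., Brogliato, B., 2010. Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. Systems \& Control Letters 59, 284--293.

Akbas, E., Sra, S., 2026. Tighter bounds on Koml\'os discrepancy: existence and algorithmic results. arXiv:2609.27172.

Andritsch, B., Watermann, L., Koch, S., Reichhartinger, M., Reger, J., Horn, M., 2024. Discretization-chattering-free implementation of arbitrary-order sliding mode controllers. 63rd IEEE Conference on Decision and Control, 8554--8559.

\AA str\"om, K.J., Hagander, P., Sternby, J., 1984. Zeros of sampled systems. Automatica 20, 31--38.

Bamieh, B., Dahleh, M.A., Pearson, J.B., 1993. Minimization of the $L^\infty$-induced norm for sampled-data systems. IEEE Transactions on Automatic Control 38, 717--732.

Banaszczyk, W., 1998. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. Random Structures \& Algorithms 12, 351--360.

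Bandeira, A.S., 2026. A simplification of the solution to the Koml\'os conjecture. Randomstrasse 101, blog post.

Bernuau, E., Efimov, D., Perruquetti, W., Polyakov, A., 2014. On homogeneity and its application in sliding mode control. Journal of the Franklin Institute 351, 1866--1901.

de Boor, C., 2001. A Practical Guide to Splines, revised edition. Springer.

Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366--389.

Dahleh, M.A., Shamma, J.S., 1992. Rejection of persistent bounded disturbances: nonlinear controllers. Systems \& Control Letters 18, 245--252.

Filippov, A.F., 1988. Differential Equations with Discontinuous Righthand Sides. Kluwer.

Guo, S., Fang, E.X., Lu, J., 2026. Vector balancing via directional total variation. arXiv:2609.11189.

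Hanan, A., Levant, A., Jbara, A., 2021. Low-chattering discretization of sliding modes. 60th IEEE Conference on Decision and Control.

Kim, J.H., Hagiwara, T., 2016. $L_1$ discretization for sampled-data controller synthesis via piecewise linear approximation. IEEE Transactions on Automatic Control 61.

Levant, A., 1993. Sliding order and sliding accuracy in sliding mode control. International Journal of Control 58, 1247--1263.

Levant, A., 2005. Homogeneity approach to high-order sliding mode design. Automatica 41, 823--830.

Lieb, E.H., 1983. On the lowest eigenvalue of the Laplacian for the intersection of two domains. Inventiones Mathematicae 74, 441--448.

Nakamura, H., Yamashita, Y., Nishitani, H., 2002. Smooth Lyapunov functions for homogeneous differential inclusions. 41st SICE Annual Conference, 1974--1979.

P\'erez-Ventura, U., Mendoza-Avila, J., Fridman, L., 2021. Design of a proportional integral derivative-like continuous sliding mode controller. International Journal of Robust and Nonlinear Control 31, 3439--3454.

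Peterka, V., 1972. On steady state minimum variance control strategy. Kybernetika 8, 219--232.

P\'olya, G., Szeg\H o, G., 1951. Isoperimetric Inequalities in Mathematical Physics. Princeton University Press.

Polyakov, A., Efimov, D., Ping, X., 2023. Consistent discretization of homogeneous finite/fixed-time controllers for LTI systems. Automatica 155, 111118.

Schoenberg, I.J., 1973. Cardinal Spline Interpolation. SIAM.

Seeber, R., Andritsch, B., 2025. Proper implicit discretization of the super-twisting controller---without and with actuator saturation. Automatica 173, 112027.

Seeber, R., Haimovich, H., 2026. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564.

Stoorvogel, A.A., 1995. Nonlinear $L_1$ optimal controllers for linear systems. IEEE Transactions on Automatic Control 40, 694--696.

Str\"omberg, J.-O., 1983. A modified Franklin system and higher-order spline systems on $\R^n$ as unconditional bases for Hardy spaces. Conference on Harmonic Analysis in Honor of Antoni Zygmund, Vol.~II, Wadsworth, 475--494.

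Szehr, O., Zarouf, R., 2021. Explicit counterexamples to Sch\"affer's conjecture. Journal de Math\'ematiques Pures et Appliqu\'ees 146, 1--30.

Zapf, M., Andritsch, B., Fridman, L., Horn, M., 2026. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.

\endgroup
\end{document}
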